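# Convergence, divergence and optimization of overlapping Schwarz methods for time-harmonic elastic waves on smooth closed interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze overlapping Schwarz methods for the time-harmonic Navier equations without separation of variables. The medium is smooth, isotropic, heterogeneous and undamped, and fills a smooth bounded domain in two or three dimensions with an absorbing boundary. Any number of subdomains are separated by disjoint smooth closed interfaces, so there are no cross points. The frequency is fixed and the overlap $\delta$ is small. For the natural absorbing transmission conditions we find a threshold. If the ratio $C_p/C_s$ of the wave speeds is below the golden ratio everywhere on the interfaces, the method converges, with a factor at most $1-c\delta^{3/2}$. If it is above the golden ratio everywhere on the interfaces, and the frequency exceeds a value determined by the interfaces and the medium near them, the method diverges for every sufficiently small overlap. The cause is that the overlap bends like a thin shell. We then give local transmission conditions that converge for all ratios $C_p/C_s$, provided the frequency is not a Dirichlet eigenfrequency of a subdomain. A complex Robin condition gives the factor $1-c\delta^{3/7}$, and a second order condition gives $1-c\delta^{1/5}$. No constant Robin parameters, the same on both sides, improve the exponent $3/7$ in a norm estimate that is uniform in $\delta$.

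**Key words.** Domain decomposition, optimized Schwarz methods, Navier equations, curved interfaces, thin shells.

**AMS subject classifications.** 65N55, 65F10, 74J05, 35S05

## 1. Introduction

Schwarz methods for time-harmonic waves need transmission conditions that let waves leave the subdomains. Without overlap, the energy argument of Després [7] proves convergence for impedance conditions on general decompositions. Bennethum and Feng [1] carried it over to elasticity, and nonlocal impedances lead to geometric rates, see Collino, Ghanemi and Joly [6] and Claeys and Parolin [5]. Further nonoverlapping methods for elastic waves were designed by Mattesi, Darbas and Geuzaine [19] and by Domínguez and Turc [8].

With overlap, the energy argument breaks down. For coercive scalar problems, Loisel and Szyld [17] treat general subdomains, and Fourier analysis gives the optimized factors $1-O(\delta^{1/3})$ for Robin conditions and $1-O(\delta^{1/5})$ for second order conditions, see Gander [10]. For the Helmholtz equation, complex parameters have been optimized in separable geometries, see Gander, Magoulès and Nataf [11] and Gander and Zhang [12]. Gong et al. [13] reduce convergence on strips to bounds on impedance-to-impedance maps, and Cen et al. [4] do so for Maxwell's equations in heterogeneous media. Galkowski et al. [9] prove convergence at high frequency for nontrapping Helmholtz problems with perfectly matched layers.

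For the Navier equations, Brunet, Dolean and Gander [2, 3] analyzed two half planes in a homogeneous medium. They showed that the classical Schwarz method diverges, and proposed absorbing conditions, the Taylor transmission conditions (TTC), in its place. With these conditions a small overlap still amplifies a band of evanescent modes, and they derived a minimal overlap to remove this band. Curved and heterogeneous configurations were studied in [2] only numerically, and the design of conditions that improve the whole spectrum was left open.

Our goal is to find out what the small overlap instability becomes in a general geometry, and how to remove it. We work at the continuous level and at a fixed frequency, with smooth coefficients and disjoint smooth closed interfaces. On such interfaces every mode loses some energy through the outer boundary, so the outcome is decided by highly oscillatory modes. The critical ones bend the overlap, which damps them only to third order in its width. This leads to a threshold at $C_p/C_s=(1+\sqrt5)/2$, and it turns the scalar exponent $1/3$ into $3/7$. We are not aware of an earlier convergence or divergence theorem for these overlapping methods for elastic waves in a nonseparable geometry.

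In Section 2 we define the algorithm and describe its iteration operator. Section 3 treats the TTC: we derive an exact energy identity for the overlap, and prove convergence below the threshold and, for large enough frequency, divergence above it. In Section 4 we construct conditions that converge for every ratio of the wave speeds, away from the Dirichlet eigenfrequencies of the subdomains, and prove the lower bound for Robin conditions.

## 2. The Schwarz algorithm on decompositions with closed interfaces

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be smooth, bounded and connected. Let $\lambda,\mu,\rho\in C^\infty(\overline\Omega)$ be real, with $\rho>0$, $\mu>0$ and $d\lambda+2\mu>0$. For $\omega>0$ we consider

$$-\operatorname{div}\sigma(u)-\omega^2\rho u=f\ \text{ in }\Omega,\qquad \sigma(u)n-i\omega Z_nu=0\ \text{ on }\partial\Omega. \tag{2.1}$$

Here $\sigma(u)=2\mu\varepsilon(u)+\lambda(\operatorname{div}u)I$, the strain $\varepsilon(u)$ is the symmetric gradient, and

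$$Z_n=\rho C_p\,nn^T+\rho C_s(I-nn^T),\qquad C_p^2=\frac{\lambda+2\mu}{\rho},\qquad C_s^2=\frac\mu\rho .$$

Let $\Gamma\subset\Omega$ be a nonempty finite union of disjoint smooth closed hypersurfaces. The subdomains are the components of $\Omega\setminus\Gamma$. We collect them into two open sets $\Omega_1,\Omega_2$ according to the parity of the number of components of $\Gamma$ that enclose them. Neighbors then belong to different sets.

Let $s$ be the signed distance to $\Gamma$, positive in $\Omega_2$. Near $\Gamma$ we put $\nu=\nabla s$, $Z=Z_\nu$ and $t(u)=\sigma(u)\nu$. For small $|s|$, $\Gamma_s$ is the parallel surface, and $\Omega_j^s$ is obtained from $\Omega_j$ by moving $\Gamma$ to $\Gamma_s$. The parallel Schwarz algorithm solves (2.1) for $u_1^n$ in $\Omega_1^\delta$ and for $u_2^n$ in $\Omega_2^{-\delta}$, with

$$(t+S)u_1^n=(t+S)u_2^{n-1}\ \text{ on }\Gamma_\delta,\qquad(-t+S)u_2^n=(-t+S)u_1^{n-1}\ \text{ on }\Gamma_{-\delta}. \tag{2.2}$$

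The overlap is $\mathcal O=\{|s|<\delta\}$. The choice $S=-i\omega Z$ is the Lysmer–Kuhlemeyer condition [18]. Up to the sign convention for $i$, it is the zeroth order TTC of [2].

We identify functions on $\Gamma_s$ and on $\Gamma$ along the normals, and write $u(s)$ for the trace on $\Gamma_s$. The norm of $H^m(\Gamma)^d$ is $\|\cdot\|_m$, and $(\cdot,\cdot)_s$ is the product of $L^2(\Gamma_s)^d$. The normal and tangential parts of $g$ are $g_\nu$ and $g_\tau$. The classical pseudodifferential operators of order $m$ on $\Gamma$ are denoted by $\Psi^m$. The constants $c,C>0$ and those in $\lesssim$ and $\asymp$ do not depend on $\delta$. They may depend on $\omega$, the geometry, the coefficients and the Sobolev indices.

By a *solution in $\Omega_j^s$* we mean a solution of (2.1) in $\Omega_j^s$ with $f=0$ and no condition on $\Gamma_s$. With the upper sign for $j=1$, Green's formula gives

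$$\pm(t(u),u)_s=E_j^s(u)-i\ell(u),\qquad \ell(u)=\omega\int_{\partial\Omega\cap\partial\Omega_j^s}Z_nu\cdot\bar u, \tag{2.3}$$

and Korn's inequality gives

$$E_j^s(u):=\int_{\Omega_j^s}\sigma(u):\varepsilon(\bar u)-\omega^2\rho|u|^2\ \ge\ c\|u\|_{H^1}^2-C\|u\|_{L^2}^2 . \tag{2.4}$$

We use unique continuation for the Lamé system with smooth coefficients [23]: a solution whose displacement and traction vanish on an open part of the boundary of a connected domain vanishes identically. Together with (2.3) and (2.4), it shows that the subdomain problems are well posed for all the $S$ considered below, whose imaginary parts are negative definite.

Let $A_1$ map the data $g_1=(t+S)u_1(\delta)$ of a solution in $\Omega_1^\delta$ to $(-t+S)u_1(-\delta)$. Let $A_2$ map the data $g_2=(-t+S)u_2(-\delta)$ of a solution in $\Omega_2^{-\delta}$ to $(t+S)u_2(\delta)$. The error in (2.2) is propagated by

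$$\mathbf A_\delta(g_1,g_2)=(A_2g_2,A_1g_1)\quad\text{on }L^2(\Gamma_\delta)^d\times L^2(\Gamma_{-\delta})^d .$$

For $\delta>0$ this operator is smoothing, hence compact. The algorithm therefore converges for all initial guesses if and only if the spectral radius $\operatorname{spr}\mathbf A_\delta$, the convergence factor, is less than one. We write $T_\delta=A_2A_1$ for the double step.

Until the end of Section 3 we take $S=-i\omega Z$. We need the following standard facts on elliptic boundary value problems and their Poisson operators [14, 22]. A solution $u$ in $\Omega_j^{s'}$ with data $g$ satisfies $u(s')=R_j(s')g$, where $R_j(s')\in\Psi^{-1}$ depends smoothly on $s'$. If $\Gamma_s$ lies in the closure of $\Omega_j^{s'}$, then for all real $m$, all $l\ge0$ and $r=0,1,2$,

$$\begin{gathered}\|\partial_s^ru(s)\|_{m+l+1-r}\lesssim|s-s'|^{-l}\|g\|_m,\\ \|u\|_{H^1}\asymp\|g\|_{-1/2},\qquad\|u\|_{L^2}\lesssim\|g\|_{-1},\qquad\ell(u)\lesssim\|g\|_m^2 .\end{gathered} \tag{2.5}$$

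On $\Gamma$ we have $u_1=N_1t(u_1)$ and $u_2=-N_2t(u_2)$ up to smoothing operators applied to the data, with $N_j\in\Psi^{-1}$. The symbols of the $N_j$ are locally determined, and their first two terms do not involve $\omega$. We put $N=(N_1+N_2)/2$.

The principal symbols come from the static half space problem with frozen coefficients. It is solved by the Airy functions $(c_0+c_1s)e^{\pm|\xi|s+i\xi\cdot x}$ and by antiplane shear. One finds $\partial_st=Mt$ on the side of $\Omega_1$ and $-\partial_st=M^*t$ on the side of $\Omega_2$. In the frame $(\nu,i\hat\xi,\hat\xi^\perp)$, with $\hat\xi=\xi/|\xi|$,

$$M=|\xi|\begin{pmatrix}0&1&0\\-1&2&0\\0&0&1\end{pmatrix},\qquad N_{1,2}=\frac1{|\xi|}\begin{pmatrix}\gamma_1&\mp\gamma_2&0\\\mp\gamma_2&\gamma_1&0\\0&0&1/\mu\end{pmatrix}, \tag{2.6}$$

where

$$\gamma_1=\frac{\lambda+2\mu}{2\mu(\lambda+\mu)},\qquad\gamma_2=\frac1{2(\lambda+\mu)} .$$

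For $d=2$ the last row and column are absent.

The symbol $M$ does not depend on the material, so we can quantize it explicitly. Let $D^2$ be $-\Delta_\Gamma$ on normal components and the Hodge Laplacian on tangential ones, with $D\ge0$. Let $\Pi_\nabla$ be the orthogonal projection onto gradients. We define

$$Mg=-(\operatorname{div}_\Gamma g_\tau)\nu-\nabla_\Gamma g_\nu+D(I+\Pi_\nabla)g_\tau,\qquad P_\delta=e^{-2\delta M^*}e^{-2\delta M}.$$

**Lemma 2.1 (Structure of the iteration operator).** *The following holds for small $\delta$ and every real $m$.*

*(i) $P_\delta$ commutes with $D$, $0\le P_\delta\le I$, and $I-P_\delta\gtrsim\min(1,\delta D)^3$. The same holds with $M$ and $M^*$ exchanged. For every eigenvalue $k^2>0$ of $-\Delta_\Gamma$ there is a unit vector $\varphi$ with $D\varphi=k\varphi$ and $\|(I-P_\delta)\varphi\|_0\lesssim(\delta k)^3$.*

*(ii) If $u$ is a solution in $\Omega_1^\delta$ and $g(s)=(t+S)u(s)$, then*

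$$\|g(-\delta)-e^{-2\delta M}g(\delta)\|_{m+l}\lesssim\delta^{1-l}\|g(\delta)\|_m,\qquad l=0,1 .$$

*The symmetric statement holds in $\Omega_2^{-\delta}$ with $M^*$. Moreover $\|(T_\delta-P_\delta)g\|_{m+1}\lesssim\|g\|_m$.*

*(iii) There is $T'\in\Psi^1$, with principal symbol $-|\xi|\operatorname{diag}(0,8,4)$, such that*

$$\|(T_\delta-T_0)g\|_m\lesssim\delta\|g\|_{m+1},\qquad\|(T_\delta-T_0-\delta T')g\|_m\lesssim\delta^2\|g\|_{m+2}.$$

*(iv) $T_0$ has no eigenvalue of modulus at least one, and $I-T_0\in4SN+\Psi^{-2}$ is an isomorphism from $H^{m-1}$ to $H^m$. For the product $\langle g,g'\rangle=(Z^{-1}g,g')_0$, the operator $I-T_0^*T_0$ is smoothing.*

*Proof.* (i) Let $-\Delta_\Gamma\psi=k^2\psi$ and $y=2\delta k$. On the span of $\psi\nu$ and $\nabla_\Gamma\psi/k$,

$$e^{-2\delta M}=e^{-y}\begin{pmatrix}1+y&-y\\y&1-y\end{pmatrix}.$$

The singular values are $\exp(-y\pm\operatorname{arsinh}y)$, and $y-\operatorname{arsinh}y$ is increasing and equals $y^3/6+O(y^5)$. On the orthogonal complement of all these planes, $M=D$. This proves (i).

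(ii) We insert $u=R_1g$ and $t=(I-SR_1)g$ into the Navier equations. This gives $g'=M_1(s)g$, where $M_1(s)\in\Psi^1$ is smooth in $s$ and $M_1(0)-M\in\Psi^0$. Hence

$$g(-\delta)-e^{-2\delta M}g(\delta)=-\int_{-\delta}^\delta e^{-(s+\delta)M}\big(M_1(s)-M\big)g(s)\,ds .$$

The middle factor is an operator of order zero plus $O(\delta)$ times an operator of order one. Either $s+\delta\ge\delta$ or $\delta-s\ge\delta$. Thus either the exponential or, by (2.5), the map $g(\delta)\mapsto g(s)$ gains $r$ derivatives at the cost $\delta^{-r}$. This proves the first estimate. Now $A_1g_1=(2SR_1(-\delta)-I)g(-\delta)$, and similarly for $A_2$, which gives the estimate for $T_\delta-P_\delta$.

(iii) We apply Taylor's formula to the same expressions for $A_1$ and $A_2$. The principal symbol of $T'$ is $-2(M+M^*)$.

(iv) This is the argument of Després. For $\delta=0$, (2.3) gives $\langle g_j,g_j\rangle-\langle A_jg_j,A_jg_j\rangle=4\omega\ell(u_j)$. With (2.5), this proves the last claim. For an eigenvalue of modulus at least one it forces $\ell(u_1)=\ell(u_2)=0$, so the fields vanish in the subdomains that touch $\partial\Omega$. If the field vanishes on one side of a component of $\Gamma$, the two transmission conditions give zero Cauchy data on the other side. Since $\Omega$ is connected, all fields vanish.

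Finally, $T_0=(2SR_2-I)(2SR_1-I)$. The principal symbol $4SN$ of $I-T_0$ is $-i$ times a positive definite matrix. So $I-T_0$ is elliptic of index zero, and we have just shown that it is injective. ∎

The cubic power in (i) belongs to normal loads, which bend the overlap. Their damping is so weak that lower order terms can reverse its sign.

## 3. Taylor transmission conditions

The sign of these lower order terms is governed by

$$\Phi=\frac{C_pC_s}{C_p^2-C_s^2}-1 .$$

We have $\Phi>0$ if and only if $C_p/C_s<(1+\sqrt5)/2$. This means that the Poisson ratio is less than $(3-\sqrt5)/4\approx0.191$.

### 3.1. An energy identity for the overlap

Let $z\neq0$ be an eigenvalue of $\mathbf A_\delta$, $\delta>0$, with eigenvector $(g_1,g_2)$ and subdomain solutions $u_1,u_2$. Changing the sign of $g_2$ changes the sign of $z$, so we assume $\operatorname{Re}z\ge0$. The function $g=g_1$ is smooth and $T_\delta g=z^2g$. We put

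$$\zeta=\frac{1-z}{1+z}=\alpha-i\beta,\qquad h=|\zeta|,$$

so that $1-|z|^2=\alpha|1+z|^2$ and $1-z^2=\zeta(1+z)^2$.

In the overlap, let $w=u_1-u_2$ and $v=u_1+u_2$. For a field $\varphi$ on $\mathcal O$ we define

$$a(\varphi)=\int_{\mathcal O}\sigma(\varphi):\varepsilon(\bar\varphi)-\omega^2\rho|\varphi|^2,\qquad|\varphi|_Z^2=\sum_\pm(Z\varphi,\varphi)_{\pm\delta},\qquad b(\varphi)=a(\varphi)-i\omega|\varphi|_Z^2 .$$

We also use the real numbers $\ell=\ell(u_1)+\ell(u_2)$ and

$$\begin{gathered}W=\int_{\mathcal O}\sigma(w):\varepsilon(\bar w),\qquad E=\sum_\pm\big(E_1^{\pm\delta}(u_1)+E_2^{\pm\delta}(u_2)\big),\\ X=\Big[(Zu_1,u_1)_s-(Zu_2,u_2)_s\Big]_{s=-\delta}^{s=\delta}.\end{gathered}$$

**Lemma 3.1 (Energy identity).** *Every such eigenpair satisfies*

$$b(w)+\zeta^2b(v)=\zeta\,(2E-4i\ell-2i\omega X). \tag{3.1}$$

*If $\zeta\ne0$, then*

$$\frac{\alpha\omega}h\big(|w|_Z^2+h^2|v|_Z^2\big)=4h\ell+2\omega hX+\frac\beta h\big(a(w)-h^2a(v)\big). \tag{3.2}$$

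*Proof.* Let $B_\pm=\pm t+S$ on $\Gamma_{\pm\delta}$. The eigenvalue equations $zB_+u_1=B_+u_2$ and $zB_-u_2=B_-u_1$ are equivalent to

$$B_\pm w=\pm\zeta B_\pm v=\zeta\,(t(v)\pm Sv)\quad\text{on }\Gamma_{\pm\delta}. \tag{3.3}$$

Green's formula in $\mathcal O$ gives $b(\varphi)=\sum_\pm(B_\pm\varphi,\varphi)_{\pm\delta}$ for $\varphi=v,w$. The left side of (3.1) is therefore

$$\zeta\sum_\pm\pm\big[(B_\pm v,w)+(B_\pm w,v)\big]_{\pm\delta}=2\zeta\sum_\pm\pm\big[(B_\pm u_1,u_1)-(B_\pm u_2,u_2)\big]_{\pm\delta}.$$

Now (2.3) gives (3.1). To obtain (3.2), we divide by $\zeta$, take imaginary parts and multiply by $h$. ∎

We next locate the frequencies of an eigenvector. From $(z^2-P_\delta)g=(T_\delta-P_\delta)g$ and Lemma 2.1(i), (ii), we get

$$\operatorname{dist}(z^2,[0,1])\,\|g\|_{m+1}\lesssim\|g\|_m . \tag{3.4}$$

Consider now eigenpairs with $\delta\to0$ and $z\to1$. Lemma 2.1(iii), (iv) give

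$$\|g\|_{m-1}\lesssim h\|g\|_m+\delta\|g\|_{m+1}. \tag{3.5}$$

By interpolation, $\|g\|_{m'}=o(\|g\|_m)$ whenever $m'<m$. Since $g_2=A_1g/z$, the upper bounds in (2.5) hold for both $u_j$ in terms of $g$. On $\Gamma_\delta$ we have

$$u_1=R_1(\delta)g,\qquad u_2=R_2(\delta)(2Su_2-zg). \tag{3.6}$$

Thus $u_1(\delta)=N_1g$ and $u_2(\delta)=-N_2g$ up to $o(\|g\|_{m-1})$ in $H^m$. As $N$ is elliptic,

$$\|w(\delta)\|_m\asymp\|g\|_{m-1}. \tag{3.7}$$

We normalize $\|g\|_{-1}=1$, so that $|w|_Z\asymp1$ and $\|w(s)\|_0\lesssim1$ for $|s|\le\delta$.

We call the eigenpairs *localized* if in addition $\delta\lesssim h^2$ and $\zeta/h\to-i$. Then $\operatorname{dist}(z^2,[0,1])\asymp h$, and (3.4), (3.5) give $\|g\|_m\asymp h^{-1-m}$ for every integer $m$.

For a field $\varphi$ on $\Gamma$, we write $\varphi=O_*(h^r)$ if $\|\varphi\|_m\lesssim h^{r-m}$ for every real $m$, and define $o_*(h^r)$ in the same way. An operator in $\Psi^l$ maps $O_*(h^r)$ to $O_*(h^{r-l})$. By interpolation, if $\varphi=O_*(h^r)$ and $\|\varphi\|_m=o(h^{r-m})$ for one $m$, then $\varphi=o_*(h^r)$.

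For localized eigenpairs, $g=O_*(h^{-1})$. By (2.5), moving across the overlap changes $u_j$ by $(\delta/h)O_*(1)$, and $\nabla u_j$ by $(\delta/h)O_*(h^{-1})$. Hence, uniformly for $|s|\le\delta$,

$$u_1(s)=N_1g+o_*(1),\qquad u_2(s)=-N_2g+o_*(1),\qquad t(u_j)(s)=g+o_*(h^{-1}). \tag{3.8}$$

**Lemma 3.2 (Damping of bending modes).** *Localized eigenpairs with $W=O(\delta)$ satisfy*

$$\frac{\alpha\omega}h\big(|w|_Z^2+h^2|v|_Z^2\big)=4h\ell+W+2\delta\omega^2\int_\Gamma\rho\,\Phi\,|w|^2+o(\delta), \tag{3.9}$$

*where $|w|_Z^2+h^2|v|_Z^2\asymp\int_\Gamma|w|^2\asymp1$.*

*Proof.* The last claim follows from (3.7) and (3.8).

We first determine the polarization. Let $\varphi$ be a field that is constant along the normals. Green's formula and $W=O(\delta)$ give

$$\sum_\pm(B_\pm w-Sw,\varphi)_{\pm\delta}=\int_{\mathcal O}\sigma(w):\varepsilon(\bar\varphi)-\omega^2\rho w\cdot\bar\varphi=O(\delta\|\varphi\|_1).$$

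By (3.3) and (3.8), $B_\pm w=2\zeta g+o_*(1)$. Since $\delta=o(h)$, we obtain $\|Sw-2\zeta g\|_{-1}=o(h)$, and hence $Sw=2\zeta g+o_*(1)$.

For some $|s|\le\delta$ the strain of $w$ is bounded in $L^2(\Gamma_s)$. Its tangential part is the symmetric surface gradient of $w_\tau$, plus $w_\nu$ times the second fundamental form. Korn's inequality on $\Gamma_s$ gives $\|w_\tau(s)\|_1\lesssim1$, so $w_\tau=o_*(1)$. Therefore

$$hg=\tfrac12\omega\rho C_p\,w_\nu\,\nu+o_*(1). \tag{3.10}$$

We now evaluate the terms of (3.2) by principal symbols. By (2.6), the operators that map a normal load $g_\nu$ to $u_{1,2}$ and to $\partial_su_{1,2}$ have the symbols

$$|\xi|^{-1}(\pm\gamma_1,-\gamma_2,0)\qquad\text{and}\qquad(\gamma_2,\mp\gamma_1,0).$$

So $g_\nu\mapsto w_\nu$ has the symbol $2\gamma_1/|\xi|$. Differentiating the bracket in $X$ with respect to $s$, we get

$$X=4\delta\operatorname{Re}\big(\rho(C_p+C_s)\gamma_2w_\nu,g_\nu\big)_0+o(\delta/h).$$

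The map $g_\nu\mapsto\varepsilon(v)$ has the symbol $2\gamma_2(\nu\nu^T+\hat\xi\hat\xi^T)$, whose energy density is $16(\lambda+\mu)\gamma_2^2=8\gamma_2$. Thus $a(v)=16\delta(\gamma_2g_\nu,g_\nu)_0+o(\delta/h^2)$. We insert (3.10) and $2\rho\gamma_2=(C_p^2-C_s^2)^{-1}$. Up to $o(\delta)$,

$$\begin{gathered}2\omega hX=2\delta\omega^2\int_\Gamma\rho\,\frac{C_p(C_p+C_s)}{C_p^2-C_s^2}|w|^2,\qquad h^2a(v)=2\delta\omega^2\int_\Gamma\rho\,\frac{C_p^2}{C_p^2-C_s^2}|w|^2,\\ a(w)=W-2\delta\omega^2\int_\Gamma\rho|w|^2 .\end{gathered}$$

Since $\beta/h\to1$, (3.2) becomes (3.9). ∎

### 3.2. Convergence below the golden ratio

We need the Korn interpolation inequality of Harutyunyan [15]. With norms in $L^2(\mathcal O)$, it reads

$$\|\nabla\varphi\|^2\lesssim\delta^{-1}\|\varphi\|\,\|\varepsilon(\varphi)\|+\|\varphi\|^2+\|\varepsilon(\varphi)\|^2 . \tag{3.11}$$

On a closed surface it has a short proof, which needs no principal coordinates. As in [16], apply Korn's inequality on pieces of diameter comparable to $\delta$, and patch the resulting skew matrices with a partition of unity. This gives a skew field $B$ with $\|\nabla\varphi-B\|+\delta\|\nabla B\|\lesssim\|\varepsilon(\varphi)\|$. Skew symmetry implies $|B|\lesssim|B(I-\nu\nu^T)|$. In $\|B(I-\nu\nu^T)\|^2$, replace one factor $B$ by $\nabla\varphi$ and integrate by parts on each $\Gamma_s$. Then

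$$\|B\|^2\lesssim\|\varepsilon(\varphi)\|\,\|B\|+\|\varphi\|\,(\|\nabla B\|+\|B\|),$$

and (3.11) follows.

**Theorem 3.3 (Convergence with TTC).** *Suppose that $C_p/C_s<(1+\sqrt5)/2$ at every point of $\Gamma$. Then for every $\omega>0$ there are $c,\delta_0>0$ such that the algorithm (2.2) with $S=-i\omega Z$ satisfies*

$$\operatorname{spr}\mathbf A_\delta\le1-c\,\delta^{3/2},\qquad0<\delta<\delta_0 .$$

*Proof.* Otherwise there is a sequence $\delta\to0$ with eigenvalues $|z|\ge1-o(\delta^{3/2})$. Then $\alpha_+:=\max(\alpha,0)=o(\delta^{3/2})$. We show that these eigenpairs satisfy the hypotheses of Lemma 3.2.

The eigenvalues are bounded. Suppose that a subsequence has a limit $z_*\ne1$. Then $z_*^2\notin[0,1]$, and by (3.4) the eigenvectors, normalized in $L^2$, are bounded in $H^1$. A limit point is an eigenvector of $T_0$ with eigenvalue $z_*^2$, contrary to Lemma 2.1(iv). Hence $z\to1$.

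We normalize $\|g\|_{-1}=1$ and put $K=\|g\|_{-1/2}^2$, which tends to infinity. By (2.4) and (2.5),

$$E\asymp K,\qquad\ell\lesssim1,\qquad|X|\lesssim\delta K,\qquad|b(v)|\lesssim K .$$

Thus (3.1) gives

$$W+O(\delta)-i\omega|w|_Z^2=2\zeta E\,(1+o(1)). \tag{3.12}$$

Taking moduli and real parts, we find $hK\asymp1+W$ and $W\lesssim\alpha_+K+o(1+W)$.

Let $y=1+W/\delta$. Since $\|w\|_{L^2(\mathcal O)}^2\lesssim\delta$, (3.11) gives $\|w\|_{H^1(\mathcal O)}^2\lesssim y^{1/2}+\delta y$. By (3.7) and the trace inequality in a layer of width $2\delta$,

$$K\asymp\|w(\delta)\|_{1/2}^2\lesssim\delta^{-1}\|w\|_{L^2(\mathcal O)}\|w\|_{H^1(\mathcal O)}+\|w\|_{H^1(\mathcal O)}^2\lesssim\delta^{-1/2}y^{1/4}+y^{1/2}+\delta y .$$

In particular $K\lesssim\delta^{-3/4}(1+W)$. So $\alpha_+K=o(1+W)$, and hence $W=o(1)$. The last display and (3.12) now give

$$K\lesssim\delta^{-1/2}y^{1/4},\qquad hK\asymp1,\qquad\zeta/h\to-i .$$

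By (3.4), $\|g\|_0\lesssim1/h$. Therefore $h^2|a(v)|\lesssim h^2\delta\|g\|_0^2\lesssim\delta$, and also $h|X|\lesssim\delta$. The identity (3.2) yields $W\lesssim\delta+\alpha_+/h$, and so

$$y\lesssim1+\delta^{1/2}K\lesssim1+y^{1/4}.$$

Thus $y$ is bounded, which gives $W=O(\delta)$ and $h\gtrsim\delta^{1/2}$. Lemma 3.2 applies. Since $\Phi>0$, the right side of (3.9) is at least $c\delta$. The left side is at most $C\alpha_+/h=o(\delta)$, a contradiction. ∎

### 3.3. Divergence above the golden ratio

To prove divergence we must produce a bending eigenvector. An approximate one is not enough, because $T_\delta$ need not be normal. In this subsection, adjoints and the norm $\|\cdot\|$ refer to the product $\langle\cdot,\cdot\rangle$ of Lemma 2.1(iv).

By that lemma, $H_0=-i(I+T_0)(I-T_0)^{-1}\in\Psi^1$ is self-adjoint up to a smoothing operator. Its principal symbol is $(2\omega ZN)^{-1}$. The normal eigenvalue of this symbol is separated from the tangential ones, because

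$$C_p\gamma_1>C_s\gamma_1,\qquad C_p\gamma_1>C_s/\mu . \tag{3.13}$$

The second inequality says that $2x(1-x^2)<1$ for $x=C_s/C_p\in(0,1)$.

We can therefore use the decoupling method of Taylor [21]. We conjugate $H_0$ by $e^Y$, where $Y\sim\sum_{j\ge1}Y_j$ is skew-adjoint and $Y_j\in\Psi^{-j}$ removes the off-diagonal blocks of order $1-j$. Each step is a Sylvester equation for the symbols, solvable by (3.13). We obtain a self-adjoint $H$ with $H-H_0$ smoothing, which commutes with the orthogonal projection $\Pi=e^Y\nu\nu^Te^{-Y}\in\nu\nu^T+\Psi^{-1}$. The operator

$$U=(iH-I)(iH+I)^{-1}$$

is unitary and commutes with $\Pi$, and $G=T_0-U$ is smoothing.

**Lemma 3.4 (Existence of a bending mode).** *Let $0<\theta\le1/10$. For all small $\delta$ there is an eigenpair of $\mathbf A_\delta$ such that, as $\delta\to0$, these eigenpairs are localized, $h\asymp\delta^\theta$, and $(I-\Pi)g=O_*(h)$.*

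*Proof.* Let $K=\delta^{-\theta}$, so that $\delta\le K^{-10}$.

*Step 1: a resolvent estimate.* On the range of $\Pi$, $H$ is unitarily equivalent to a scalar elliptic operator with positive principal symbol. By Weyl's law it has a unit eigenvector $g_0=\Pi g_0$ with eigenvalue $k_0\in[K,2K]$. Then $Ug_0=y_0g_0$, with $1-y_0=2/(1+ik_0)$.

At most $CK^2$ eigenvalues of $U$ lie within $3K^{-3}$ of $y_0$. So there is a circle $\mathcal C$ with center $y_0$ and radius in $[K^{-3},2K^{-3}]$ whose distance to the spectrum of $U$ is at least $cK^{-5}$. On and inside $\mathcal C$ we have $|1-y|\asymp\operatorname{dist}(y,[0,1])\asymp K^{-1}$.

Let $y\in\mathcal C$. Since $U$ commutes with the elliptic operator $H$, we have $\|g\|_m\lesssim K^5\|(y-U)g\|_m$. Six applications of Lemma 2.1(iv) give

$$\|Gg\|_m\lesssim\|g\|_{m-6}\lesssim K^{-6}\|g\|_m+\|(y-T_0)g\|_m .$$

Hence $\|g\|_m\lesssim K^5\|(y-T_0)g\|_m$. With $f=(y-T_\delta)g$, Lemma 2.1(i)–(iii) now give

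$$\|g\|_{m-1}\lesssim K^5(\|f\|_{m-1}+\delta\|g\|_m),\qquad\|g\|_m\lesssim K(\|g\|_{m-1}+\|f\|_m).$$

Since $\delta K^6\to0$ and $T_\delta$ is compact, $(y-T_\delta)^{-1}$ exists and has norm $O(K^6)$ on $H^0$ and on $H^1$.

*Step 2: an invariant subspace.* Let $Q$ be the Riesz projection of $T_\delta$ for $\mathcal C$, and let $V$ be its range, which has finite dimension. Since $\|(T_\delta-y_0)g_0\|\lesssim\delta K$, Cauchy's formula gives $\|Qg_0-g_0\|\lesssim\delta K^7\to0$. As $(y-P_\delta)^{-1}$ is holomorphic inside $\mathcal C$,

$$Q=\frac1{2\pi i}\oint_{\mathcal C}(y-P_\delta)^{-1}(T_\delta-P_\delta)(y-T_\delta)^{-1}dy .$$

So $\|g\|_{m+1}\lesssim K^4\|g\|_m$ for $g\in V$ and $m=0,1$.

Fix an integer $l\ge3+1/\theta$. Cauchy's formula also gives $\|(I-T_\delta)^lQ\|\lesssim K^{3-l}\le\delta$. For $g\in V$ it follows that

$$\|g\|_{-l}\lesssim\|(I-T_0)^lg\|\lesssim\delta\|g\|_1\lesssim\delta K^4\|g\| .$$

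In particular $\|g\|_{-1}=o(\|g\|)$, uniformly on $V$.

*Step 3: a weakly damped eigenvalue.* As in the Lyapunov–Chetaev instability argument, we use an indefinite form,

$$\mathfrak q(g)=\|\Pi g\|^2-\|(I-\Pi)g\|^2 .$$

It is preserved by $U$. We expand $\mathfrak q(T_\delta g)$ for $g\in V$ by Lemma 2.1(iii). By Step 2, the terms containing $G$ and those of second order in $\delta$ are $O(\delta^2K^8\|g\|^2)=o(\delta\|g\|^2)$. The operator $U^*(2\Pi-I)T'$ has the principal symbol $|\xi|\operatorname{diag}(0,8,4)$. Gårding's inequality for its tangential block gives

$$\mathfrak q(T_\delta g)-\mathfrak q(g)\ge\delta\big(c\|g_\tau\|_{1/2}^2-C_1\|g\|^2\big).$$

On the other hand, for every $\epsilon>0$,

$$\mathfrak q(g)\ge\|g\|^2-C\|g_\tau\|_0^2-C\|g\|_{-1}^2\ge\|g\|^2-\epsilon\|g_\tau\|_{1/2}^2-C_\epsilon\|g\|_{-1}^2 .$$

With $C_2=C_1+1$ and $\epsilon=c/C_2$, we get $\mathfrak q(T_\delta g)\ge(1-C_2\delta)\mathfrak q(g)$ on $V$ for small $\delta$. Since $\mathfrak q(Qg_0)>0$, iteration shows that $T_\delta|_V$ has an eigenvalue $z^2$ with

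$$|z|^4\ge1-C_2\delta . \tag{3.14}$$

It lies inside $\mathcal C$. Hence $h\asymp1/K$ and $\zeta/h\to-i$, and the corresponding eigenpairs of $\mathbf A_\delta$ are localized. In particular $Gg=O_*(h^r)$ for every $r$.

*Step 4: polarization.* Let $g'=(I-\Pi)g$. We apply $I-\Pi$ to $z^2g=T_\delta g$ and take norms:

$$|z|^4\|g'\|^2=\|g'\|^2+2\delta\operatorname{Re}\big(\langle U^*T'g',g'\rangle+\langle Bg,g\rangle\big)+O(\delta^2h^{-2}\|g\|^2),$$

where $B=(I-\Pi)U^*T'\Pi\in\Psi^0$. Since $\Pi g'=0$, we have $\|g'_\nu\|_1\lesssim\|g'\|$. Gårding's inequality and (3.14) therefore give

$$\|g'\|_{1/2}^2\lesssim\|g'\|^2+|\langle Bg,g\rangle|+\delta h^{-2}\|g\|^2 . \tag{3.15}$$

Choose $k_1\in\mathbb R$ with $(ik_1-1)/(ik_1+1)=z^2/|z|^2$, so that $k_1\asymp1/h$. We have $\|(U-z^2)g\|_m\lesssim\delta h^{-1-m}\|g\|$, and $U$ is unitary, so $|z|^2=1+O(\delta/h)$. The identity

$$2i(H-k_1)=(ik_1+1)(iH+I)\big(U-z^2/|z|^2\big)$$

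then gives $\|(H-k_1)g\|\lesssim\delta h^{-3}\|g\|$.

The operator $B$ is off-diagonal with respect to $\Pi$. Solving Sylvester equations again, we write $B=[H,Y']+B'$ with $Y'\in\Psi^{-1}$ and $B'$ smoothing. Since $[H,Y']=[H-k_1,Y']$, we get $|\langle Bg,g\rangle|\lesssim\delta h^{-2}\|g\|^2$.

In (3.15) we absorb $\|g'\|^2$ by interpolating between $H^{1/2}$ and a Sobolev space of sufficiently negative order. This gives $\|g'\|\lesssim\delta^{1/2}h^{-1}\|g\|\lesssim h^3$. Interpolation with $\|g'\|_{2m}\lesssim h^{-1-2m}$ gives $\|g'\|_m\lesssim h^{1-m}$ for every $m$. ∎

**Theorem 3.5 (Divergence with TTC).** *Suppose that $C_p/C_s>(1+\sqrt5)/2$ at every point of $\Gamma$. There is $\omega_0\ge0$, depending only on $\Gamma$ and on the coefficients near $\Gamma$, with the following property. For every $\omega>\omega_0$ and $0<\theta\le1/10$ there are $c,\delta_0>0$ such that the algorithm (2.2) with $S=-i\omega Z$ satisfies*

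$$\operatorname{spr}\mathbf A_\delta\ge1+c\,\delta^{1+\theta},\qquad0<\delta<\delta_0 .$$

*If $d=2$, the coefficients are constant near $\Gamma$, and $\kappa$ is the curvature of $\Gamma$, one can take*

$$\omega_0=\frac{2C_s^2(C_p+C_s)}{C_p\sqrt{C_p^2-C_pC_s-C_s^2}}\;\max_\Gamma|\kappa| . \tag{3.16}$$

*Proof.* We take the eigenpairs of Lemma 3.4 and compute the strain energy $W$. Since $\delta\lesssim h^{10}$, we can move all traces to $\Gamma$ with errors $O_*(h^8)$.

The sum and the difference of the equations (3.3) give $Sw=\zeta t(v)+O_*(h^8)$ and $t(w)=O_*(h)$. Up to a negligible smoothing term, $w=Nt(v)+\frac12(N_1-N_2)t(w)$. Therefore

$$\zeta w=NSw+O_*(h^3). \tag{3.17}$$

We want to solve the tangential part of (3.17) for $w_\tau$. Let $\Theta\in\Psi^{-1}$ have the scalar principal symbol $-i\omega\rho C_p\gamma_1/|\xi|$. Lemma 2.1(iii), (iv) give $\zeta g=SNg+O_*(h)$. Since $(SN-\Theta)\Pi\in\Psi^{-2}$ and $g=\Pi g+O_*(h)$, we get

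$$(\zeta-\Theta)g=O_*(h).$$

We insert $zg=g-2SNg+O_*(h)$ into (3.6). This shows that $w=B_1g+O_*(h^2)$ for an operator $B_1\in2N+\Psi^{-2}$ independent of $\delta$. The principal symbol of $N$ is diagonal. So, replacing $g$ by $\Pi g$, we obtain $w_\tau=B_2g+O_*(h^2)$ with $B_2\in\Psi^{-2}$. As $[\Theta,B_2]\in\Psi^{-4}$, it follows that $(\zeta-\Theta)w_\tau=O_*(h^3)$.

Let $N_{\tau\nu}\in\Psi^{-2}$ be the block of $N$ that maps normal to tangential components. The tangential part of (3.17) now reads

$$\big((\Theta-NS)w_\tau\big)_\tau=-i\omega N_{\tau\nu}(\rho C_pw_\nu)+O_*(h^3). \tag{3.18}$$

The operator on the left has the principal symbol

$$-i\omega\rho|\xi|^{-1}\operatorname{diag}\big((C_p-C_s)\gamma_1,\ C_p\gamma_1-C_s/\mu\big),$$

which is invertible by (3.13). Hence $w_\tau=B_3w_\nu+O_*(h^2)$, where $B_3\in\Psi^{-1}$ has a principal symbol that is locally determined and independent of $\omega$.

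The strain $\varepsilon(w)$ is determined algebraically by its tangential part and by $t(w)=O_*(h)$. Thus $\varepsilon(w)=B_4w_\nu+O_*(h)$ throughout the overlap, where the principal symbol of $B_4\in\Psi^0$ is again independent of $\omega$. Let $e(x,\xi)$ be the energy density of this symbol, and put

$$\omega_0^2=\max_{x\in\Gamma,\ |\xi|=1}\frac{e(x,\xi)}{\rho(x)|\Phi(x)|}.$$

Gårding's inequality gives $W\le2\delta\omega_0^2\int_\Gamma\rho|\Phi||w|^2+o(\delta)$. So Lemma 3.2 applies. By (2.5), $\ell=O(h^r)$ for every $r$. Since $\Phi<0$, the right side of (3.9) is at most

$$-2\delta(\omega^2-\omega_0^2)\int_\Gamma\rho|\Phi||w|^2+o(\delta).$$

For $\omega>\omega_0$ we obtain $\alpha\le-c\delta h$. Hence $|z|^2-1=-\alpha|1+z|^2\gtrsim\delta^{1+\theta}$.

It remains to prove (3.16). In the plane the tangential strain is $\partial_\tau w_\tau+\kappa w_\nu$. The operator $\partial_\tau N_{\tau\nu}+\kappa N_{\nu\nu}\in\Psi^{-1}$ maps a normal load to half the difference of the tangential strains on the two sides of $\Gamma$. For constant coefficients its principal symbol at $x$ depends on the curve only through $\kappa(x)$. We can therefore compute it for the static problem on a circle.

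There we use the Airy functions $r^{\pm|k|}e^{ik\vartheta}$ and $r^{2\pm|k|}e^{ik\vartheta}$, $|k|\ge2$. They show that under a normal load the hoop stress on the boundary equals the radial stress, both inside and outside. The two strains thus agree, and the symbol vanishes. Differentiating (3.18) along $\Gamma$, we get $(C_p-C_s)\partial_\tau w_\tau=-C_p\kappa w_\nu+O_*(h)$. The tangential strain is therefore $-\kappa C_sw_\nu/(C_p-C_s)+O_*(h)$, and

$$e=\frac{4\mu(\lambda+\mu)}{\lambda+2\mu}\cdot\frac{\kappa^2C_s^2}{(C_p-C_s)^2}.$$

This gives (3.16). ∎

For the values $C_p=1$ and $C_s=1/2$ used in [2], formula (3.16) gives $\omega_0=\frac32\max|\kappa|$.

The threshold can be checked against the half plane. In the arXiv version of [2], the evanescent modes amplified by a small overlap are those where a function $\tilde g(k)$ is negative. With $\lambda_1^2=k^2-\omega^2/C_s^2$ and $\lambda_2^2=k^2-\omega^2/C_p^2$, this function can be written as

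$$\tilde g=2C_s^3(k-\lambda_1)^2(k^2+\lambda_1^2-2k\lambda_2)+2C_p\omega^2(k-\lambda_1)(k-\lambda_2).$$

As $k\to\infty$, $k^2\tilde g$ tends to $\omega^6(C_s^2+C_pC_s-C_p^2)/(2C_s^3C_p^2)$, which has the sign of $\Phi$. The half plane also has amplified modes close to $k=\omega/C_s$, which carry no energy away from the interface. Theorem 3.3 shows that this part of the instability does not persist on closed interfaces as $\delta\to0$.

## 4. Optimized transmission conditions

We now remove the restriction on the material, under the following assumption.

**(N)** *A solution in $\Omega_1$ or $\Omega_2$ that vanishes on $\Gamma$ vanishes identically.*

By (2.3) and unique continuation, (N) always holds in the subdomains that touch $\partial\Omega$. In the other subdomains it excludes the discrete set of Dirichlet eigenfrequencies. Under (N) the operators $R_j(s)$ are invertible for small $|s|$, so the Dirichlet problems in $\Omega_j^s$ are uniformly well posed.

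Let $\Delta_s$ be the Laplace–Beltrami operator of $\Gamma_s$, acting on Cartesian components. We consider the local operators

$$S=(\eta-i)(p-q\Delta_s)\ \text{ on }\Gamma_s,\qquad(p,q)=(\delta^{-3/7},0)\quad\text{or}\quad(p,q)=(\delta^{-1/5},\delta^{3/5}). \tag{4.1}$$

For $q>0$ the subdomain problems are posed in the space of $H^1$ fields whose interface trace is in $H^1$.

**Theorem 4.1 (Convergence for all materials).** *Assume (N). There are $\eta_0,c,C>0$ such that, for both choices in (4.1) and all $\delta>0$ and $\eta$ with $\delta^{1/3}\le\eta\le\eta_0$,*

$$\|\mathbf A_\delta^n\|\le C\,(1-c\eta/p)^n,\qquad n\ge0 .$$

*For $\eta=\eta_0$ the convergence factor is thus at most $1-c\delta^{3/7}$ for the Robin condition, and at most $1-c\delta^{1/5}$ for the second order condition.*

*Proof.* *Step 1: an energy inequality.* Let $u$ be a solution in $\Omega_1^\delta$ with data $g_1$, which we may assume smooth by density. Put $t=t(u)$ and $\psi(s)=(p-q\Delta_s)u(s)$. Then

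$$\|g_1\|^2-\|A_1g_1\|^2=\Big[(t,t)_s+(1+\eta^2)(\psi,\psi)_s\Big]_{-\delta}^{\delta}+2\sum_\pm\operatorname{Re}\big((\eta+i)(t,\psi)_{\pm\delta}\big). \tag{4.2}$$

We estimate the three contributions separately. Traces without an argument are taken on $\Gamma_\delta$.

For the first, we apply Lemma 2.1(ii) with $l=0$ to $t-i\omega Zu$. By (2.5), the term $Zu$ changes in $L^2$ by at most $C\delta(\|t\|_0+\|u\|_0)$, both across the overlap and under $e^{-2\delta M}$. So $\|t(-\delta)-e^{-2\delta M}t\|_0\lesssim\delta(\|t\|_0+\|\psi\|_0)$, and Lemma 2.1(i) gives

$$\big[(t,t)_s\big]_{-\delta}^\delta\ge c\|\min(1,\delta D)^{3/2}t\|_0^2-C\delta(\|t\|_0^2+\|\psi\|_0^2).$$

For the second, (N) gives $\partial_su=L(s)u$ with $L(s)\in\Psi^1$. By (2.6), the principal symbol $N_1MN_1^{-1}$ of $L$ has the Hermitian part

$$|\xi|\operatorname{diag}(1-\chi,1+\chi,1),\qquad\chi=\frac{\lambda+\mu}{\lambda+3\mu}\in(0,1).$$

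Since $q\|u\|_{m+2}\lesssim\|\psi\|_m$ and $[\Delta_s,L]\in\Psi^2$, we have $\|\psi'-L\psi\|_m\lesssim\|\psi\|_m$ on each $\Gamma_s$. By Gårding's inequality,

$$\frac d{ds}(\psi,\psi)_s\ge c\|\psi(s)\|_{1/2}^2-C\|\psi(s)\|_0^2 .$$

The one-dimensional trace inequality, applied in each eigenspace of $D$, gives

$$\|\min(1,\delta D)^{1/2}\psi\|_0^2\lesssim\int_{-\delta}^\delta\|\psi(s)\|_{1/2}^2+\|\psi'(s)\|_{-1/2}^2\,ds\lesssim\int_{-\delta}^\delta\|\psi(s)\|_{1/2}^2\,ds .$$

With Gronwall's lemma we obtain

$$\big[(\psi,\psi)_s\big]_{-\delta}^\delta\ge c\|\min(1,\delta D)^{1/2}\psi\|_0^2-C\delta\|\psi\|_0^2 .$$

For the third, note that the map $u\mapsto t$ has the positive definite principal symbol $N_1^{-1}$. So (2.3) and Gårding's inequality give

$$\operatorname{Re}\big((\eta+i)(t,\psi)_s\big)\ge p\big(\eta E_1^s(u)+\ell(u)\big)+c\eta q\|u(s)\|_{3/2}^2-Cq\|u(s)\|_1^2 .$$

We have $q/p\le\delta^{4/5}\le\eta^{12/5}$. For small $\eta_0$, the last term is therefore absorbed by means of (2.4) and $\|u\|_1^2\lesssim\|u\|_{1/2}\|u\|_{3/2}$.

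Altogether, (4.2) is at least

$$c\mathcal D+4p\ell(u)-C\eta p\|u\|_{L^2}^2-C\delta(\|t\|_0^2+\|\psi\|_0^2),$$

where

$$\mathcal D=\|\min(1,\delta D)^{3/2}t\|_0^2+\|\min(1,\delta D)^{1/2}\psi\|_0^2+\eta p\|u\|_{H^1}^2+\eta q\|u\|_{3/2}^2 .$$

We claim that $\mathcal D\gtrsim(\eta/p)(\|t\|_0^2+\|\psi\|_0^2)$. Recall that $\|t\|_{-1/2}+\|u\|_{1/2}\lesssim\|u\|_{H^1}$. For the Robin condition, we split $t$ at the frequency $D=\delta^{-6/7}$ and find

$$p^{-1}\|t\|_0^2\lesssim\|\min(1,\delta D)^{3/2}t\|_0^2+p\|t\|_{-1/2}^2,\qquad p^{-1}\|\psi\|_0^2=p\|u\|_0^2 .$$

For the second order condition, we use $p^{-1}=\sqrt{pq}$, split $\psi$ at $D=\delta^{-4/5}$, and find

$$\begin{aligned}p^{-1}\|t\|_0^2&\lesssim p^{-1}\|u\|_1^2\lesssim p\|u\|_{1/2}^2+q\|u\|_{3/2}^2,\\ p^{-1}\|\psi\|_0^2&\lesssim\|\min(1,\delta D)^{1/2}\psi\|_0^2+p\|u\|_0^2+q\|u\|_{3/2}^2 .\end{aligned}$$

This proves the claim. The terms of size $\delta$ are then absorbed, since $\delta p/\eta\le\eta^{5/7}$.

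The same argument applies in $\Omega_2^{-\delta}$. For $\mathbf g=(g_1,g_2)$ and the corresponding pair $u=(u_1,u_2)$, we have shown

$$\|\mathbf g\|^2-\|\mathbf A_\delta\mathbf g\|^2\ge c\frac\eta p\|\mathbf g\|^2+c\eta p\|u\|_{H^1}^2+4p\ell-C\eta p\|u\|_{L^2}^2 . \tag{4.3}$$

The imaginary part of (2.3) gives $p\|u_1(\delta)\|_0\lesssim\|g_1\|$, and likewise for $u_2$. So (N) implies $\|u\|_{L^2}\lesssim\|\mathbf g\|/p$. With $\epsilon=\eta/p$, we get $\|\mathbf A_\delta\|\le1+C_0\epsilon$.

*Step 2: a resolvent estimate.* We claim that, for small $\eta_0$,

$$\|(z-\mathbf A_\delta)\mathbf g\|\ge c\,\epsilon\|\mathbf g\|,\qquad|z|\ge1 . \tag{4.4}$$

Otherwise there is a sequence with $\eta\to0$, hence $\delta\to0$, such that $\|\mathbf g\|=p$ and $\|(z-\mathbf A_\delta)\mathbf g\|=o(\eta)$. Then $|z|\to1$ and $\|u\|_{L^2}\lesssim1$. Dividing (4.3) by $\eta p$, we obtain

$$c+c\|u\|_{H^1}^2+4\ell/\eta\le C\|u\|_{L^2}^2+o(1).$$

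So $u$ is bounded in $H^1$, and its $L^2$ norm over the overlap tends to zero. Along a subsequence, the restrictions to $\Omega_1$ and $\Omega_2$ converge weakly in $H^1$ to a *nonzero* pair of solutions with $\ell=0$.

Let $\varpi=(\eta-i)p$ and $t_j=t(u_j)$. Since $p\delta\to0$ and $q\to0$, (2.5) lets us move the transmission conditions to $\Gamma$. In $H^{-3/2}(\Gamma)$,

$$z(t_1+\varpi u_1)-(t_2+\varpi u_2)\to0,\qquad z(-t_2+\varpi u_2)-(-t_1+\varpi u_1)\to0 .$$

It follows that $zu_1-u_2\to0$, and that

$$(1+z^2)t_1-2zt_2-(1-z^2)\varpi u_1\to0,\qquad2zt_1-(1+z^2)t_2-(1-z^2)\varpi u_2\to0 .$$

If $(1-z^2)\varpi$ is unbounded, both limit fields vanish on $\Gamma$, contrary to (N). Otherwise, along a subsequence, $(1-z^2)\varpi\to c_*$ and $z\to z_*=\pm1$. The limit fields then satisfy

$$u_2=z_*u_1,\qquad2t_1-2z_*t_2=c_*u_1\quad\text{on }\Gamma .$$

Zero Cauchy data on one side of a component of $\Gamma$ thus give zero Cauchy data on the other side. Since $\ell=0$, the limit vanishes as in the proof of Lemma 2.1(iv). This contradiction proves (4.4).

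*Step 3: powers.* We use a discrete form of the Gearhart–Prüss argument [20]. By (4.4) and compactness, $\operatorname{spr}\mathbf A_\delta<1$. Let $R=1+2C_0\epsilon$. Parseval's formula, the resolvent identity and (4.4) give

$$\begin{aligned}\sum_{n\ge0}\|\mathbf A_\delta^n\mathbf g\|^2&=\frac1{2\pi}\int_0^{2\pi}\|(e^{i\vartheta}-\mathbf A_\delta)^{-1}\mathbf g\|^2d\vartheta\lesssim\int_0^{2\pi}\|(Re^{i\vartheta}-\mathbf A_\delta)^{-1}\mathbf g\|^2d\vartheta\\&\lesssim\sum_{n\ge0}R^{-2n}\|\mathbf A_\delta^n\mathbf g\|^2\lesssim\epsilon^{-1}\|\mathbf g\|^2 .\end{aligned}$$

Over $1/\epsilon$ steps the norm grows at most by a fixed factor. So this bound implies $\sup_n\|\mathbf A_\delta^n\|\le C$. Consequently

$$n\|\mathbf A_\delta^n\mathbf g\|^2\lesssim\sum_{j<n}\|\mathbf A_\delta^j\mathbf g\|^2\lesssim\epsilon^{-1}\|\mathbf g\|^2 .$$

Thus $\|\mathbf A_\delta^n\|\le1/2$ for $n\ge C/\epsilon$, and the theorem follows. ∎

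The value $\eta_0$ is not explicit. The choice $\eta=1/|\log\delta|$ needs no information about the problem. It is admissible for small $\delta$ and loses only a logarithm in the rate.

The exponent $1/5$ is the one known for the coercive scalar model problem [10], whereas $3/7$ is worse than the scalar exponent $1/3$. The next theorem shows that this loss is unavoidable, even with separate normal and tangential parameters.

**Theorem 4.2 (Optimality of the exponent 3/7).** *Assume (N). There are $c,\delta_0>0$ with the following property. Let $0<\delta<\delta_0$, and let $S=s_\nu\nu\nu^T+s_\tau(I-\nu\nu^T)$ in both conditions of (2.2), where $s_\nu,s_\tau$ are any complex numbers with negative imaginary parts. Then*

$$\sum_{n\ge0}\|\mathbf A_\delta^n\|\ge c\,\delta^{-3/7}.$$

*In particular, if $\|\mathbf A_\delta^n\|\le C(1-r)^n$ for all $n$, with $0<r\le1$, then $r\le(C/c)\,\delta^{3/7}$.*

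*Proof.* By the Neumann series, it suffices to find $\mathbf g\ne0$ with $\|(I-\mathbf A_\delta)\mathbf g\|\lesssim\delta^{3/7}\|\mathbf g\|$. For the data $\mathbf g$ of two subdomain solutions with difference $w$, the components of $(I-\mathbf A_\delta)\mathbf g$ are $t(w)\pm Sw$ on $\Gamma_{\pm\delta}$. Let $|S|=\max(|s_\nu|,|s_\tau|)$.

Suppose first that $|S|\ge\delta^{-3/7}$. We fix a smooth field on $\Gamma$ with nonzero normal and tangential parts, and use it as Dirichlet data for both $u_1$ and $u_2$. By (N), $t(u_j)=O(1)$ and $w=O(\delta)$ in the overlap. Hence $\|\mathbf g\|\gtrsim|S|$ and $\|(I-\mathbf A_\delta)\mathbf g\|\lesssim1+\delta|S|$, as required.

Suppose now that $|S|\le\delta^{-3/7}$. By Weyl's law we can take $\varphi$ from Lemma 2.1(i) with $k\asymp\delta^{-6/7}$. We define $u_1$ and $u_2$ by

$$(t-i\omega Z)u_1=\varphi\ \text{ on }\Gamma_\delta,\qquad(-t-i\omega Z)(u_1-u_2)=0\ \text{ on }\Gamma_{-\delta}.$$

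By (2.5), $\|u_j(\pm\delta)\|_0\lesssim1/k$. By Lemma 2.1(i), (ii), $\|(t-i\omega Z)w(\delta)\|_0\lesssim(\delta k)^3+1/k$. The data of $u_1,u_2$ for the operator $S$ therefore satisfy $\|\mathbf g\|\gtrsim1$ and

$$\|(I-\mathbf A_\delta)\mathbf g\|\lesssim(\delta k)^3+(1+|S|)/k\lesssim\delta^{3/7}.\qquad∎$$

## 5. Conclusions

We have analyzed overlapping Schwarz methods for the Navier equations at a fixed frequency and small overlap, in smooth heterogeneous media with smooth closed interfaces. The bending of the overlap governs the iteration. With the Taylor conditions, the method converges if $C_p/C_s$ is below the golden ratio on all interfaces, and diverges for $\omega>\omega_0$ if it is above. Away from the Dirichlet eigenfrequencies of the subdomains, a complex Robin condition converges for every ratio, with the exponent $3/7$, which is optimal in the sense of Theorem 4.2. A second order condition recovers the scalar exponent $1/5$.

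Several questions remain open. For the Taylor conditions we have not decided the cases where $\Phi$ vanishes or changes sign on $\Gamma$, or where $\Phi<0$ and $\omega\le\omega_0$. We have not shown that the exponents $3/2$ and $1/5$ are sharp, and our constants are not explicit in $\omega$. Cross points, interfaces that meet the outer boundary, and discretization are not covered.
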